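# WHAT THE QUOTIENT SPACE LOSES: AN EXPONENTIAL SEPARATION BETWEEN SGD AND QUOTIENT SGD FOR WIDE RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ReLU networks are invariant under positive rescaling of their hidden nodes, and Quotient SGD removes this redundancy by descending directly on path values. We show that doing so can turn a polynomial number of training steps into an exponential one. For networks with one hidden layer, we prove two general theorems. In the weight space, SGD with weight decay and Gaussian noise on a sufficiently wide network comes within $\varepsilon$ of every network of path norm $B$ after $\mathrm{poly}(d,B,1/\varepsilon)$ steps and samples, under any anti-concentrated input distribution. In the quotient space, width saturates: when labels are noisy, a run of polynomial length at any width can be reproduced in total variation with polynomially many nodes. We then give targets with at most $2d$ hidden nodes that separate the two methods. At every width, a non-diverging run of Quotient SGD needs $2^{\Omega(d)}$ steps with inexact gradients. With ordinary mini-batches it needs superpolynomially many samples, assuming that learning parity with noise is hard. The weight-space networks are exponentially wide, so the separation concerns steps and samples, not arithmetic cost.

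## 1 INTRODUCTION

Neural networks with rectified linear units (ReLU) are usually trained by stochastic gradient descent (SGD) on their weights. These weights are redundant: the scale of a hidden node can be moved between its incoming and outgoing edges without changing the network function. Anonymous (2018) identified the resulting quotient space with the values of *skeleton paths*, together with one sign per hidden node. They proposed *Quotient SGD*, which freezes the signs and runs SGD on the path values (see also Meng et al. (2019)).

Behind this line of work is the expectation that the redundancy can only hinder optimization. We test that expectation on networks with one hidden layer and one output. There every path is a skeleton path, so no choice of basis can be blamed for the outcome. We find that the two methods differ sharply in their ability to use width.

First, we study the weight space. A node that is correlated with the residual grows exponentially there, so exponentially rare nodes matter after polynomial time. We deduce that noisy SGD on a wide network converges globally in polynomially many steps (Theorem 3.3). To our knowledge, this is the first such bound for mean-field Langevin training that is polynomial in the dimension and the accuracy for general targets.

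Second, we study the quotient space, where all nodes move at comparable speeds. We prove that width beyond a polynomial adds nothing (Theorem 4.2). The general bounds of this kind grow exponentially with the training time. Ours is polynomial and needs no convexity or contraction assumption.

Finally, we exhibit a problem that weight-space training solves in polynomially many steps, while Quotient SGD cannot even improve noticeably on the zero predictor (Theorems 5.2 and 5.3).

## 2 BACKGROUNDS

### 2.1 RELU NEURAL NETWORKS

Inputs $x\in\mathbb R^d$ satisfy $\|x\|\le1$ and, for some $\Lambda\ge1$,
$$\Pr(|w\cdot x|\le t)\le\Lambda t\qquad\text{for all unit } w \text{ and all } t>0. \tag{1}$$
Labels are $y=f^*(x)+\varsigma\xi$, where $|f^*|\le1$ and $\varsigma>0$. The letter $\xi$ always denotes a fresh standard Gaussian variable or vector. For functions of $x$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the input law. The *loss* of $f$ is $\mathcal L(f)=\frac12\|f-f^*\|^2$, and its *gain* is $\mathcal L(0)-\mathcal L(f)$.

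Let $\sigma(t)=\max(t,0)$ and $D=d+1$. A hidden node is $\theta=(w,a)\in\mathbb R^D$, with output $\phi_\theta(x)=a\sigma(w\cdot x)$. A network of width $N$ is $f=\frac1N\sum_j\phi_{\theta_j}$. We write $\mathcal F_B$ for the finite sums $\sum_i\phi_{\theta_i}$ with path norm $\sum_i|a_i|\|w_i\|\le B$. The symbols $C$ and $\mathrm{poly}$ denote universal constants and polynomials unless stated otherwise.

### 2.2 SGD AND QUOTIENT SGD

At step $t$ we draw $b$ fresh samples, compute the residuals $r_i=y_i-f_t(x_i)$, and form the *gradient field*
$$G_t(w)=\frac1b\sum_i r_i\,x_i\,\mathbb I(w\cdot x_i>0).$$
With step size $\eta_t$, weight decay $\lambda_t$ and injected noise $\nu_t$, all nonnegative and with $\eta_t\lambda_t<1$, **SGD** updates each node by
$$\theta\leftarrow\theta+\eta_tA_t(\theta)+\nu_t\xi,\qquad A_t(\theta)=\big(aG_t(w),\;w\cdot G_t(w)\big)-\lambda_t\theta. \tag{2}$$

The values of the paths through node $j$ are the coordinates of $a_jw_j/N$. Put $s_j=\mathrm{sgn}(a_j)$ and $v_j=|a_j|w_j$, so that $f(x)=\frac1N\sum_js_j\sigma(v_j\cdot x)$. **Quotient SGD**, with step size $\eta_t/N$ on the path values, is
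$$v\leftarrow(1-\eta_t\lambda_t)v+\eta_t\,s\,G_t(v)+\nu_t\xi. \tag{3}$$
The signs are uniform and frozen. Independently of them, each $v_j$ starts at $\kappa\xi$ or at $\kappa|\xi'|\xi$, where $\kappa>0$ and $\xi'$ is scalar. The *plain* versions of (2) and (3) have $\lambda_t=\nu_t=0$.

We also allow $N=\infty$. Then $f_t$ is the expected output of one node, over its initialization and injected noise.

Let $h_t=f^*-f_t$. A measurable field $G_t$ is **$\beta$-accurate** if
$$\sup_w\big\|G_t(w)-\mathbb E[h_t(x)\,x\,\mathbb I(w\cdot x>0)]\big\|\le\beta .$$
In the *inexact gradient model*, an adversary supplies such fields, as in Malach et al. (2021). For a mini-batch, the expected supremum is at most $Cd\sqrt{\mathbb Er^2/b}$. This is the maximal inequality for VC classes, applied to each coordinate (van der Vaart & Wellner (1996), Theorems 2.6.7 and 2.14.1). Hence, given the past,
$$\Pr(G_t\text{ is not }\beta\text{-accurate})\le\frac{Cd(\|h_t\|+\varsigma)}{\beta\sqrt b}. \tag{4}$$

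### 2.3 RELATED WORKS

Scale-invariant optimization goes back to Path-SGD (Neyshabur et al. (2015)). Marcotte et al. (2025) describe the dynamics that gradient flow induces on path values. Lebeurrier et al. (2026) and Wang (2026) study how the choice of scaling affects training. It is well known that product parametrizations produce multiplicative updates (Amid & Warmuth (2020)).

Global convergence of wide networks was established by Mei et al. (2018) and Chizat & Bach (2018), without polynomial rates. The general rates for mean-field Langevin dynamics depend exponentially on the inverse temperature (Nitanda et al. (2022); Chizat (2022)).

The closest result to Theorem 3.3 is due to Wei et al. (2019). They prove polynomial-time convergence at infinite width when a small fraction of the nodes is continually redrawn from the uniform distribution. We borrow their dichotomy: either the objective decreases or a rare node grows exponentially. Redrawing can be made so rare that it does not disturb descent. Gaussian noise that weak would not supply enough rare nodes, so we work with the free energy and a change of measure. We also treat the ReLU kink, mini-batches and finite width.

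Finite-width approximations of the mean-field limit usually lose a factor exponential in time (Mei et al. (2018)). Glasgow et al. (2025) obtain polynomial bounds under structural conditions on the problem. Evaluating relative entropy under the limiting law is a known device for interacting diffusions (see Lacker (2023)). We apply it to the label noise, which all nodes share.

Theorem 5.2 adapts the statistical query argument for parities (Kearns (1998); Shalev-Shwartz et al. (2017)). That argument deteriorates with the number of parameters, whereas our bound is independent of the width.

## 3 WIDE NETWORKS IN THE WEIGHT SPACE

All proofs are in the Appendix.

### 3.1 GROWTH OF RARE NODES

To first order, a plain step of (2) changes $aw$ by $\eta(a^2I+ww^T)G$, while a plain step of (3) changes it by $\eta G$. The redundant parametrization thus gives each node a learning rate proportional to its size. To quantify the effect, define $\Phi_h(\theta)=\langle h,\phi_\theta\rangle$.

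**Lemma 3.1** *Let $K,W\ge1$, $\|h\|_\infty\le K$, $\tau\ge0$, $0<\gamma\le1$ and $0\le\lambda\le\gamma$. Put $\ell=7\Lambda K^2/\gamma$. Suppose that*
$$\theta_{t+1}=\theta_t+\eta\big(\nabla\Phi_h(\theta_t)-\lambda\theta_t+e_t\big)+\sqrt{2\eta\tau}\,\xi,\qquad\|e_t\|\le\delta\|\theta_t\|,$$
*where $e_t$ is determined by the past, $\delta\le\gamma/(24KW)$, $\eta\le\gamma/(18\ell K^2W)$, and $W/\eta$ is an integer. Then, for every starting point $\theta_0$,*
$$K\,\mathbb E\|\theta_{W/\eta}\|^2\ge e^{2\gamma W}\big(\Phi_h(\theta_0)-3\gamma\|\theta_0\|^2-\ell\tau D/\gamma\big).$$

As a first consequence, plain SGD makes progress whenever a useful node exists, however hard that node is to find.

**Theorem 3.2** *Suppose $|\mathbb E[f^*(x)\sigma(w\cdot x)]|\ge\varepsilon$ for some unit $w$. There are $T,1/\eta,1/\kappa,1/\beta\le\mathrm{poly}(d\Lambda/\varepsilon)$, depending only on $d,\Lambda,\varepsilon$, with the following property. Let $N\ge C(30/\varepsilon)^D$ and draw the nodes from $\mathcal N(0,\kappa^2I)$. With probability at least $0.99$, plain SGD with any $\beta$-accurate fields has an iterate $t\le T$ of gain at least $1/\mathrm{poly}(d/\varepsilon)$. The same holds with probability at least $0.98$ for mini-batches of size $(1+\varsigma^2)\,\mathrm{poly}(d\Lambda/\varepsilon)$.*

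### 3.2 GLOBAL CONVERGENCE IN POLYNOMIALLY MANY STEPS

Gaussian noise keeps renewing the supply of rare nodes. This turns initial progress into global convergence.

**Theorem 3.3** *Let $B\ge1$, $0<\varepsilon\le1$ and $Q=d\Lambda B/\varepsilon$. There are $T,1/\eta,1/\lambda,1/\tau,1/\beta\le\mathrm{poly}(Q)$, depending only on $d,\Lambda,B,\varepsilon$, with the following property. Run SGD with constant $\eta$ and $\lambda$, noise $\nu=\sqrt{2\eta\tau}$, and initialization $\mathcal N(0,(\tau/\lambda)I)$.*

*(a) If $N=\infty$, then for any $\beta$-accurate fields,*
$$\mathcal L(f_T)\le\inf_{g\in\mathcal F_B}\mathcal L(g)+\varepsilon .$$

*(b) With mini-batches of size $(1+\varsigma^2)\,\mathrm{poly}(Q)$ and any width $N\ge(1+\varsigma^{-2})e^{\mathrm{poly}(Q)}$, the same bound holds with $2\varepsilon$ in place of $\varepsilon$, with probability at least $1-\varepsilon$.*

The target is only assumed to be bounded. Both layers are trained together with one step size.

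## 4 WIDE NETWORKS IN THE QUOTIENT SPACE

### 4.1 LABEL NOISE HIDES SMALL ERRORS

The *transcript* of a run on $n$ samples is $(x_i,r_i)_{i\le n}$. It determines all the gradient fields. It also records the test error if a test batch is appended.

Let $\omega$ be randomness independent of the data. A *predictor* $F$ computes its $i$-th prediction $F_i$ from $\omega$, $x_i$ and $(x_j,r_j)_{j<i}$, and then receives $r_i=y_i-F_i$. It induces a law $P_F$ on the pair ($\omega$, transcript).

**Lemma 4.1** *For any two predictors,*
$$\mathrm{TV}(P_F,P_{\tilde F})\le\frac1{2\varsigma}\Big(\sum_{i\le n}\mathbb E_{P_F}(F_i-\tilde F_i)^2\Big)^{1/2}.$$

Both predictors on the right are evaluated on the same transcript. We therefore never need to compare two trajectories that might drift apart.

### 4.2 WIDTH SATURATES

We say that Quotient SGD has *budget* $R$ if the gradient term in (3) is dropped from the first step at which $\sum_t\frac{\eta_t}{b}\sum_i|r_i|$ would exceed $R$, and from all later steps. Let $z_{j,t}$ be the trajectory of node $j$ with the same randomness but no gradient terms. Put $\bar\kappa=\kappa+\sum_t\nu_t$.

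**Theorem 4.2** *Run Quotient SGD with budget $R$ on $n$ samples, with any hyperparameters and any target.*

*(a) The transcripts at width $N$ and at width $\infty$ are within total variation $\frac{R+2\bar\kappa}{2\varsigma}\sqrt{n/N}$.*

*(b) Suppose $\bar\kappa\le R\sqrt N$ and $m^2\le N<\infty$. The transcript at width $N$ is within total variation $C(1+R\sqrt n/\varsigma)^3/\sqrt m$ of the transcript of the following procedure. It updates $m$ nodes by (3), using its own residuals, and predicts*
$$\frac1m\sum_{j\le m}s_j\big[\sigma(v_{j,t}\cdot x)-\sigma(z_{j,t}\cdot x)\big]+\frac1{\sqrt{mN}}\sum_{m<j\le2m}s_j\sigma(z_{j,t}\cdot x). \tag{5}$$

The condition $\bar\kappa\le R\sqrt N$ keeps the output of the untrained network of order at most $R$. It covers vanishing, mean-field and kernel-scale initializations.

## 5 THE SEPARATION

Let $|x_1|,\dots,|x_d|$ be independent and uniform on $\frac1{2\sqrt d}[1,1+\frac1{10d}]$. Give $x_1,\dots,x_{d-1}$ independent uniform signs, and let $x_d>0$. For a uniformly random $S\subseteq\{1,\dots,d-1\}$, take $\varsigma=\log d$ and the target
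$$f_S(x)=\sqrt d\,x_d\prod_{i\in S}\mathrm{sgn}(x_i).$$

**Proposition 5.1** *Condition (1) holds with $\Lambda=40d^2$. On the support of $x$, each $f_S$ equals a network with at most $2d$ nodes and path norm at most $7d^3$. Consequently, at large enough width, noisy SGD reaches loss $\varepsilon$ with $\mathrm{poly}(d/\varepsilon)$ steps and samples, and plain SGD reaches gain $1/\mathrm{poly}(d)$ with $\mathrm{poly}(d)$ steps and samples.*

Call iterate $t$ **$R$-stable** if $\|f_{t'}\|\le R$ for all $t'\le t$. This condition only excludes runs that have diverged. The hyperparameters below may depend on $d$ but not on $S$. The first lower bound is unconditional.

**Theorem 5.2** *Let $d$ be large and $1\le T,R,1/\beta\le2^{d/10}$. Run Quotient SGD at any width $N\le\infty$, with any hyperparameters satisfying $\eta_t\le R$. There are $\beta$-accurate fields such that, with probability $1-O(2^{-d/5})$, every $R$-stable iterate $t\le T$ has gain $O(2^{-d/5})$.*

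Theorems 3.2 and 3.3(a) hold in the same model, with far larger gradient errors. So the separation is exponential both for the plain algorithms and for their noisy versions.

For mini-batches we use the standard *learning parity with noise* (LPN) assumption (Blum et al. (1993)). An LPN sample is $(c,z)$, where $c\in\{\pm1\}^{d-1}$ is uniform and $z$ is $\prod_{i\in S}c_i$, flipped with probability $1/4$. The assumption is that polynomial-size circuits distinguish such samples from uniformly random ones only with advantage $d^{-\omega(1)}$.

**Theorem 5.3** *Assume LPN and fix $k$. Run mini-batch Quotient SGD at any finite width $N$ on at most $d^k$ samples. Suppose that $\kappa,\eta_t,\lambda_t,\nu_t$ are rationals of at most $d^k$ bits, with $\eta_t\le d^k$ and $\bar\kappa\le d^k\sqrt N$. Then the probability that some $d^k$-stable iterate has gain at least $d^{-k}$ is $d^{-\omega(1)}$.*

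## 6 CONCLUSION

The weight space and the quotient space describe the same functions, but SGD has different power in the two. In the weight space, width can be exchanged for steps and samples. In the flat geometry of path values, this exchange stops at polynomial width. An optimizer on the quotient can avoid the loss by using another metric, such as the one induced by balanced weights.

Our results concern one hidden layer, one output and fresh samples. They do not conflict with the gains that Anonymous (2018) reports at moderate width. We leave open whether plain SGD reaches small loss on our example, and whether a superpolynomial separation exists at polynomial width.

## APPENDIX

### A PROOFS FOR SECTION 3.1

We have $|\phi_\theta|\le\|\theta\|^2/2$ and $\nabla\phi_\theta(x)=\mathbb I(w\cdot x>0)\,(ax,\;w\cdot x)$. Writing $\nabla\Phi_h=\mathbb E[h\nabla\phi_\theta]$, we get
$$\theta\cdot\nabla\Phi_h=2\Phi_h,\qquad\|\nabla\Phi_h(\theta)\|\le\|h\|\,\|\theta\|.$$
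Moving from $\theta$ to $\theta+\Delta$ changes the indicator only if $|w\cdot x|\le\|\Delta\|$. By (1), for every $\Delta$,
$$\|\nabla\Phi_h(\theta+\Delta)-\nabla\Phi_h(\theta)\|\le\|h\|_\infty\Big(\|\Delta\|+\|\theta\|\min\Big\{1,\frac{\Lambda\|\Delta\|}{\|w\|}\Big\}\Big). \tag{6}$$
A $\beta$-accurate field gives
$$\|A_t(\theta)-\nabla\Phi_{h_t}(\theta)+\lambda\theta\|\le\beta\|\theta\|. \tag{7}$$
Let $M_t$ be the mean of $\|\theta\|^2$ over the nodes. Then $|f_t|\le M_t/2$.

**Proof of Lemma 3.1.** Define
$$U=\Phi_h-\tfrac\lambda2\|\theta\|^2,\qquad c_t=2\gamma-\gamma t\eta/W\in[\gamma,2\gamma],\qquad\Psi_t=U-c_t\|\theta\|^2.$$
Condition on the past, and suppose that $\theta=\theta_t$ satisfies $\Psi_t(\theta)>0$. Then $\gamma\|\theta\|^2<\Phi_h(\theta)\le K\|\theta\|\|w\|$, so $\|\theta\|/\|w\|\le K/\gamma$. Integrating (6) along a segment gives, for every $\Delta$,
$$\Psi_t(\theta+\Delta)\ge\Psi_t(\theta)+\nabla\Psi_t(\theta)\cdot\Delta-\tfrac\ell2\|\Delta\|^2 .$$
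Since $\theta\cdot\nabla U=2U$, Cauchy–Schwarz gives
$$\nabla\Psi_t\cdot\nabla U=\|\nabla U\|^2-4c_tU\ge\frac{4U}{\|\theta\|^2}\Psi_t\ge4\gamma\Psi_t .$$
Also $\|\nabla\Psi_t\|\le6K\|\theta\|$, and the drift has norm at most $3K\|\theta\|$. Hence
$$\mathbb E\Psi_t(\theta_{t+1})\ge(1+4\eta\gamma)\Psi_t(\theta)-\big(6K\delta\eta+\tfrac92\ell K^2\eta^2\big)\|\theta\|^2-\ell\eta\tau D.$$
The coefficient of $\|\theta\|^2$ in parentheses is at most $\gamma\eta/(2W)$. Passing from $\Psi_t$ to $\Psi_{t+1}$ adds $(\gamma\eta/W)\,\mathbb E\|\theta_{t+1}\|^2\ge\gamma\eta\|\theta\|^2/(2W)$, which cancels that term. The positive parts therefore satisfy
$$\mathbb E\Psi_{t+1}^+(\theta_{t+1})\ge(1+4\eta\gamma)\Psi_t^+(\theta_t)-\ell\eta\tau D.$$
This inequality is trivial when $\Psi_t(\theta_t)\le0$, so it always holds. Subtract the fixed point $\ell\tau D/(4\gamma)$ and iterate. The lemma follows from $(1+4\eta\gamma)^{W/\eta}\ge e^{2\gamma W}$, $\Psi_t^+\le K\|\theta\|^2$ and $\Psi_0\ge\Phi_h-3\gamma\|\theta\|^2$. ∎

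**Proof of Theorem 3.2.** Put $\gamma=\varepsilon/10$. Some unit $\theta^*$ has $\Phi_{f^*}(\theta^*)\ge5\gamma$. Every $\theta$ whose direction lies within distance $\gamma$ of $\theta^*$ then has $\Phi_{f^*}(\theta)\ge4\gamma\|\theta\|^2$. This cone has Gaussian measure at least $(\gamma/3)^D$.

Take $W=\lceil(D+3)\log(3/\gamma)/\gamma\rceil$, $\delta=\gamma/(24W)$, $\beta=\delta/2$ and $D\kappa^2=\delta/4$. Take $\eta$ as in Lemma 3.1 with $K=1$, and let $T=W/\eta$. By Chebyshev's inequality, with probability $0.99$ we have $M_0\in[\delta/8,\delta/2]$, and the nodes in the cone contribute at least $\frac14(\gamma/3)^DM_0$ to $M_0$.

Suppose $M_t\le2M_0$ for all $t\le T$. Then $|f_t|\le\delta/2$. By (7), Lemma 3.1 applies to each node with $h=f^*$ and $\lambda=\tau=0$. It gives $M_T\ge e^{2\gamma W}\frac\gamma4(\gamma/3)^DM_0>2M_0$, a contradiction.

So some step $t<T$ before the first crossing of $2M_0$ has $M_{t+1}-M_t\ge\eta M_0/W$. On the other hand, (7) gives
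$$M_{t+1}-M_t\le4\eta\langle h_t,f_t\rangle+(2\beta\eta+9\eta^2)M_t .$$
As $\beta,\eta\le1/(50W)$, we obtain $\langle h_t,f_t\rangle\ge M_0/(8W)$. The gain of $f_t$ equals $\langle h_t,f_t\rangle+\frac12\|f_t\|^2$, which proves the claim. Accuracy was used only before the crossing, when $\|h_t\|\le2$, so (4) covers mini-batches. ∎

### B PROOF OF THEOREM 3.3

We choose the parameters in the following order. Each, together with its inverse, is polynomially bounded in $Q$.

1. Let $\lambda=\varepsilon/(100B)$, $K=2/\lambda$, $\ell=7\Lambda K^2/\lambda$ and $\rho=\lambda/(4K)$.
2. Choose $\tau$ with $\ell\tau D\le\lambda^2$, $4\tau D\le\rho^2$ and $\tau D(1+\log(2K^4/\tau))\le\varepsilon/4$.
3. Let $W=\lceil C_1K^4/\tau\rceil$ for a large constant $C_1$, and let $\delta=\lambda/(24KW)$.
4. Let $J=\lceil8K(W+1)/\delta^2\rceil$ and $\mathcal T=J(W+1)$.
5. Choose $\varepsilon_0$ with $\mathcal T\varepsilon_0^2\le\varepsilon$ and $\sqrt K\varepsilon_0\le\delta$.
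6. Choose $\beta\le\delta/2$ and $\eta$ small enough for Lemma 3.1 and Steps 1 and 2, with $1/\eta$ an integer. Let $T=\mathcal T/\eta$.

We first prove (a). The fields are then fixed functions, and expectations refer to a single node. For $u=t\eta+\varrho$ with $0\le\varrho\le\eta$, interpolate by
$$\theta(u)=\theta_t+\varrho A_t(\theta_t)+\sqrt{2\tau\varrho}\,\xi .$$
Write $\mu_u$, $f(u)$, $h(u)$ and $M(u)$ for the corresponding density, network, residual and second moment. Put $\bar A_u=\nabla\Phi_{h(u)}-\lambda\theta$.

**Step 1: $M(u)\le K$.** Initially $M_0=D\tau/\lambda\le K$. If $M_t\le K$, then $\|h_t\|_\infty\le K$ and $\|A_t(\theta)\|\le2K\|\theta\|$. Since $\langle f^*-f_t,f_t\rangle\le1/4$, (7) gives
$$M(u)\le M_t+\varrho\big[1+2\tau D-(2\lambda-2\beta-4K^2\eta)M_t\big]\le(1-\varrho\lambda)M_t+2\varrho\le K.$$

**Step 2: $\mathbb E\|A_t(\theta_t)-\bar A_u(\theta(u))\|^2\le\varepsilon_0^2$.** In this step, $\lesssim$ hides a polynomial in $D,\Lambda,K,1/\tau,\mathcal T$. The difficulty is that (6) degenerates near $w=0$, so we need two estimates.

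*Nodes stay nearly balanced.* Let $\iota=a^2-\|w\|^2$ and $G=G_t(w)$. The drift part of a step changes $\iota$ to
$$(1-\eta\lambda)^2\iota+\eta^2\big((w\cdot G)^2-a^2\|G\|^2\big)\le\big((1-\eta\lambda)^2-\eta^2\|G\|^2\big)\iota .$$
Thus it does not increase $\iota^+$. The noise then adds a variable $Z$ with conditional mean $2\eta\tau(1-d)\le0$ and with $\mathbb EZ^2\le8\eta\tau K+12\eta^2\tau^2D^2$. Since $((\iota+Z)^+)^2\le(\iota^++Z)^2$, summing over the steps gives $\mathbb E(\iota_t^+)^2\lesssim1$.

*The vector $w_t$ is rarely small.* Consider the last $\lceil\eta^{-1/2}\rceil$ steps, or all steps if there are fewer. Their total drift has expected norm $\lesssim\eta^{1/2}$. After subtracting it from $w_t$, the first coordinate has density $\lesssim\eta^{-1/4}$, because of the accumulated noise or the initialization. Hence $\Pr(\|w_t\|\le\eta^{1/3})\lesssim\eta^{1/6}+\eta^{1/12}$.

Now let $\Delta=\theta(u)-\theta_t$ and $\pi=\min\{1,\Lambda\|\Delta\|/\|w_t\|\}$. We have $\mathbb E\|\Delta\|^2\lesssim\eta$, and therefore $\|f(u)-f_t\|_\infty^2\lesssim\eta$ and $\mathbb E\pi^2\lesssim\eta^{1/12}$. Since $\|\theta_t\|^2\le2\|w_t\|^2+\iota_t^+$,
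$$\mathbb E\|\theta_t\|^2\pi^2\le2\Lambda^2\mathbb E\|\Delta\|^2+\big(\mathbb E(\iota_t^+)^2\;\mathbb E\pi^2\big)^{1/2}\lesssim\eta^{1/24}.$$
By (6) and (7),
$$\|A_t(\theta_t)-\bar A_u(\theta(u))\|\le\big(\beta+\|f(u)-f_t\|\big)\|\theta_t\|+(K+\lambda)\|\Delta\|+K\|\theta_t\|\pi .$$
Its mean square is $\lesssim\beta^2+\eta^{1/24}$, which is at most $\varepsilon_0^2$ for small enough $\beta$ and $\eta$.

**Step 3: the free energy almost decreases.** Let $\mathcal E(u)=\mathcal L(f(u))+\tau\,\mathrm{KL}(\mu_u\|\mu_0)\ge0$. Explicitly,
$$\mathcal E(u)=\mathcal L(f(u))+\frac\lambda2M(u)+\tau\int\mu_u\log\mu_u+\frac{\tau D}2\log\frac{2\pi\tau}\lambda , \tag{8}$$
where $\pi$ is again the usual constant. As $f_0=0$, we have $\mathcal E(0)\le1/2$.

We use the interpolation method of Vempala & Wibisono (2019). Between grid times, $\mu_u$ is a Gaussian mixture with sub-Gaussian tails. Differentiating it gives
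$$\partial_u\mu_u=-\nabla\cdot(V_u\mu_u),\qquad V_u=\hat A_u-\tau\nabla\log\mu_u,\qquad\hat A_u(\theta)=\mathbb E[A_t(\theta_t)\mid\theta(u)=\theta].$$

The entropy is also continuous as $\varrho\downarrow0$. To see this, let $q_\varrho=\mu_{t\eta}*\mathcal N(0,2\tau\varrho I)$, and write
$$\int\mu_u\log\mu_u=\mathrm{KL}(\mu_u\|q_\varrho)+\mathbb E\log q_\varrho(\theta(u)).$$
The first term is at most $\varrho\,\mathbb E\|A_t\|^2/(4\tau)$. The second converges by dominated convergence, because $\mu_{t\eta}$ is itself a Gaussian mixture and so $|\log q_\varrho|$ has uniformly quadratic growth.

Let $\|\cdot\|_u$ denote the norm of $L^2(\mu_u)$. Differentiating (8), and using Step 2 with Jensen's inequality,
$$\mathcal E'(u)=\int V_u\cdot(\tau\nabla\log\mu_u-\bar A_u)\,d\mu_u=-\|V_u\|_u^2+\int V_u\cdot(\hat A_u-\bar A_u)\,d\mu_u\le-\frac{\|V_u\|_u^2}2+\frac{\varepsilon_0^2}2. \tag{9}$$
In particular, $\int_0^{\mathcal T}\|V_u\|_u^2\,du\le2$.

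**Step 4: a window in which the network barely moves.** Split $[0,\mathcal T]$ into $J$ windows of length $W+1$. On one of them, $\int\|V_u\|_u^2\,du\le2/J$. Since
$$|\partial_uf(u)(x)|=\Big|\int\nabla\phi_\theta(x)\cdot V_u\,d\mu_u\Big|\le\sqrt K\,\|V_u\|_u,$$
the network varies by at most $\sqrt{2K(W+1)/J}\le\delta/2$ on this window, uniformly in $x$. The window also contains a non-grid time $u_0$ with $\sqrt K\|V_{u_0}\|_{u_0}\le\delta$. Put $h=h(u_0)$. By (7), throughout the window,
$$\|A_t(\theta)-\nabla\Phi_h(\theta)+\lambda\theta\|\le\delta\|\theta\|. \tag{10}$$

**Step 5: $\Phi_h(\theta)\le6\lambda\|\theta\|^2$ for every $\theta$.** Suppose instead that $\Phi_h(\theta^*)>6\lambda$ for a unit $\theta^*$. On the ball $\mathcal B$ of radius $\rho$ around $\theta^*$, the function $\Phi_h-3\lambda\|\theta\|^2$ is $4K$-Lipschitz, and so it is at least $2\lambda$.

We first bound from below the probability $p$ that a node lies in $\mathcal B$ one time unit into the window. Compare with the process that has the same starting point $\theta_{\rm start}$ and the same noise, but constant drift $\theta^*-\theta_{\rm start}$. That process ends at $\theta^*+\sqrt{2\tau}\xi$, which lies in $\mathcal B$ with probability at least $1/2$. Its second moment never exceeds $K+1$. By the chain rule, its relative entropy with respect to the true process is
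$$H=\frac\eta{4\tau}\sum_t\mathbb E\|A_t(\theta_t)-(\theta^*-\theta_{\rm start})\|^2\le CK^3/\tau,$$
where the sum has $1/\eta$ terms and the expectation is under the comparison process. Data processing gives $H\ge\frac12\log(1/p)-\log2$. Thus $p\ge\frac14e^{-2CK^3/\tau}$.

By (10), Lemma 3.1 applies with $\gamma=\lambda$ for the remaining time $W$. For starting points in $\mathcal B$, its last factor is at least $\lambda$. At the end of the window, Step 1 therefore gives
$$K^2\ge KM\ge\frac\lambda4\exp\big(2\lambda W-2CK^3/\tau\big).$$
Since $2\lambda W\ge4C_1K^3/\tau$, this is false for large $C_1$.

**Step 6: optimality.** Write $f=f(u_0)$ and $M=M(u_0)$. After balancing its nodes, any $g\in\mathcal F_B$ is $\sum_i\phi_{\theta_i}$ with $\sum_i\|\theta_i\|^2\le2B$. Convexity and Step 5 give
$$\mathcal L(f)\le\mathcal L(g)+\langle h,g-f\rangle\le\mathcal L(g)+12\lambda B-\langle h,f\rangle .$$

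Integration by parts gives $\int\theta\cdot V_{u_0}\,d\mu_{u_0}=\int\theta\cdot\hat A_{u_0}\,d\mu_{u_0}+\tau D$. The left side is at least $-\delta$. By Step 2, the integral on the right is at most $2\langle h,f\rangle-\lambda M+\delta$. Hence
$$\tfrac\lambda2M-\langle h,f\rangle\le\delta+\tau D/2 .$$

The Fisher information $\mathcal I=\|\nabla\log\mu_{u_0}\|_{u_0}^2$ satisfies $\tau\sqrt{\mathcal I}\le\|V_{u_0}\|_{u_0}+\|\hat A_{u_0}\|_{u_0}\le3K^{3/2}$. Stam's inequality (Stam (1959)) states that $\int\mu\log\mu\le\frac D2\log\frac{\mathcal I}{2\pi eD}$. So the last two terms of (8) sum to at most $\frac{\tau D}2\log(2K^4/\tau)$.

Adding the three bounds gives $\mathcal E(u_0)\le\mathcal L(g)+\varepsilon/2$. By (9),
$$\mathcal L(f_T)\le\mathcal E(\mathcal T)\le\mathcal E(u_0)+\mathcal T\varepsilon_0^2/2\le\mathcal L(g)+\varepsilon .$$
This proves (a).

**Step 7: finite width.** Given a transcript, drive the nodes by its fields. Let $f_t$ be the expected output of one node, and let $f_t^N$ be the average output of the $N$ actual nodes. Call the transcript *good* if every field is $\beta$-accurate relative to $f_t$. Part (a) applies to every good transcript.

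Up to the first inaccurate field, $\|A_t(\theta)\|\le2K\|\theta\|$. Minkowski's inequality then gives $\mathbb E\|\theta_t\|^4\le\mathcal V$ for some $\mathcal V=e^{\mathrm{poly}(Q)}$. Let $F$ and $\tilde F$ predict $f_t$ and $f_t^N$ respectively, and let both predict $0$ after the first inaccurate field.

Under $P_F$, the randomness of the nodes is independent of the transcript. Hence $\mathbb E(F_i-\tilde F_i)^2\le\mathcal V/N$, and Lemma 4.1 gives $\mathrm{TV}(P_F,P_{\tilde F})\le\varepsilon/3$ for the stated $N$. By (4) and Markov's inequality, with $P_F$-probability at least $1-2\varepsilon/3$ the transcript is good and $\|f_T^N-f_T\|\le\varepsilon/(2K)$.

The same event has $P_{\tilde F}$-probability at least $1-\varepsilon$. On it, $\tilde F$ is the actual width-$N$ algorithm and $\mathcal L(f_T^N)\le\mathcal L(f_T)+\varepsilon$. ∎

### C PROOFS FOR SECTION 4

**Proof of Lemma 4.1.** Given $\omega$, the earlier transcript and $x_i$, the residual $r_i$ is Gaussian with variance $\varsigma^2$ under both laws. The two means differ by $F_i-\tilde F_i$. The chain rule gives
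$$\mathrm{KL}(P_F\|P_{\tilde F})=\sum_i\frac{\mathbb E_{P_F}(F_i-\tilde F_i)^2}{2\varsigma^2},$$
and Pinsker's inequality finishes the proof. ∎

**Proof of Theorem 4.2.** Write the output of node $j$ on sample $i$, which is used at step $t$, as $Y_{ji}+X_{ji}$, where $Y_{ji}=s_j\sigma(z_{j,t}\cdot x_i)$. The budget gives $\|v_{j,t}-z_{j,t}\|\le R$, so $|X_{ji}|\le R$ on every transcript. Given the inputs, the vectors $Y_j\in\mathbb R^n$ are independent, identically distributed and centered, and $\mathbb E|Y_{ji}|^3\le(2\bar\kappa)^3$.

(a) Apply Lemma 4.1 with $F$ the infinite-width predictor. Under $P_F$ the nodes are independent given the transcript, so each squared difference has mean at most $(R+2\bar\kappa)^2/N$.

(b) We change the predictor three times.

First, replace $\frac1N\sum_jX_{ji}$ by the average over a uniformly random set of $m$ nodes, which we include in $\omega$. Under the original law, this set is independent of everything else. Each squared difference thus has mean at most $R^2/m$, and Lemma 4.1 bounds the cost by $R\sqrt{n/m}/(2\varsigma)$. By exchangeability, we may now take the set to be $\{1,\dots,m\}$.

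Second, replace $Y_1,\dots,Y_m$ in $\bar Y=\frac1N\sum_jY_j$ by the outputs of independent copies of those nodes. Each squared difference has mean at most $8m\bar\kappa^2/N^2\le8R^2/m$, so the cost is of the same order. Given the inputs, $\bar Y$ is now independent of the $m$ trained nodes.

Third, condition on the inputs and on the randomness of the trained nodes. The transcript is then a fixed function of $\varsigma\xi-\bar Y$, where $\varsigma\xi\in\mathbb R^n$ is the label noise. So the probability of any event is $\mathbb E\psi(\bar Y)$, where $\psi$ is an indicator smoothed by $\mathcal N(0,\varsigma^2I)$. The third derivatives of $\psi$ in unit directions are at most $C/\varsigma^3$.

Both $\bar Y$ and $(mN)^{-1/2}\sum_{m<j\le2m}Y_j$ are sums of independent centered vectors, with the same covariance. Replace their summands one at a time by Gaussians of equal covariance (Lindeberg's method). Since $\mathbb E\|Y_j\|^3\le(2\bar\kappa\sqrt n)^3$, Taylor's formula shows that the two values of $\mathbb E\psi$ differ by at most
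$$\frac{C(\bar\kappa\sqrt n)^3}{\varsigma^3}\Big(\frac N{N^3}+\frac m{(mN)^{3/2}}\Big)\le\frac{C'(R\sqrt n/\varsigma)^3}{\sqrt m}.$$
After this replacement, the predictor is (5). ∎

### D PROOFS FOR SECTION 5

**Proof of Proposition 5.1.** A unit $w$ has some $|w_i|\ge d^{-1/2}$, and then $w_ix_i$ has density at most $20d^2$. Independence of the coordinates gives (1).

The ratio $\sum_{i\in S}x_i/x_d$ is within $1/10$ of the integer $\sum_{i\in S}\mathrm{sgn}(x_i)$, which determines the parity. Let $q:\mathbb R\to[-1,1]$ equal the parity within distance $1/2$ of each possible integer. Extend $q$ linearly between these intervals and constantly outside them. Then
$$q(t)=\pm1+\sum_{l\le2|S|}\pm2\,\sigma(t-t_l),\qquad|t_l|\le d .$$
Thus $f_S=\sqrt d\,x_d\,q(\sum_{i\in S}x_i/x_d)$ is a network of the stated size and norm.

Since $\|f_S\|^2\ge1/4$, one of its nodes, normalized, has correlation at least $1/(28d^3)$ with $f_S$. Theorems 3.2 and 3.3 now apply. ∎

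**Proof of Theorem 5.2.** Consider the *null run*, which has target $0$, exact fields $G_t^0$, and the same initialization and injected noise. Its nodes $v_t^0$ and networks $f_t^0$ do not depend on $S$.

Let $H_S(v)=\mathbb E[f_S(x)\,x\,\mathbb I(v\cdot x>0)]$. The functions $f_S$ are orthogonal and have norm at most $1$, so Bessel's inequality gives $\sum_S\|H_S(v)\|^2\le1$. Call a node *exceptional* if $\|H_S(v_t^0)\|>\beta/2$ for some $t<T$. The expected fraction of exceptional nodes is at most $4T\beta^{-2}2^{1-d}$. In the same way,
$$\mathbb E\sum_{t\le T}\langle f_t^0,f_S\rangle^2\,\mathbb I(\|f_t^0\|\le R+1)\le(T+1)(R+1)^22^{1-d}.$$
By Markov's inequality, the following two facts hold with probability $1-O(2^{-d/5})$:

- the exceptional fraction is at most $2^{-d/2}$;
- $|\langle f_t^0,f_S\rangle|\le2^{-d/5}$ whenever $t\le T$ and $\|f_t^0\|\le R+1$.

The adversary supplies
$$G_t=G_t^0+H_S\,\mathbb I(\|H_S\|>\beta/2)$$
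whenever this field is $\beta$-accurate, and the exact field otherwise. The error of the displayed field is at most $\beta/2+\|f_t-f_t^0\|$.

We show by induction that $\|f_t-f_t^0\|\le5\cdot2^{-d/5}\le\beta/2$ for every $R$-stable iterate. By the induction hypothesis, all earlier steps used the displayed field, with $\|G_{t'}^0\|\le R+1$ and $\|G_{t'}\|\le R+2$. Non-exceptional nodes have therefore followed the null run exactly. Each exceptional node is within $TR(2R+3)\le5\cdot2^{3d/10}$ of its null position. Multiplying by the exceptional fraction completes the induction.

The gain of $f_t$ is at most $\langle f_t,f_S\rangle\le6\cdot2^{-d/5}$. ∎

**Proof of Theorem 5.3.** Polynomials in this proof may depend on $k$ and on the assumed success probability. Suppose the claim fails. Then, for infinitely many $d$, some fixed iterate $t$ is $d^k$-stable and has gain at least $d^{-k}$ with probability $p\ge1/\mathrm{poly}(d)$. Stop the run there.

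The expected budget spent at steps with $\|f_{t'}\|\le d^k$ is polynomial. By Markov's inequality, we can impose a polynomial budget $R\ge d^k$ and keep success probability $p/2$.

*A test on the transcript.* Append a test batch of polynomial size $n'$, and let $Z$ be its mean squared residual. The number $Z_0=\varsigma^2+\|f_S\|^2$ does not depend on $S$. After a successful run, $\mathbb EZ\le Z_0-2d^{-k}$. Since $Z\ge0$, Markov's inequality gives
$$\Pr(Z\le Z_0-d^{-k})\ge p':=\frac{p\,d^{-k}}{2Z_0}.$$
Choose $m=\mathrm{poly}(d)$ so that the error in Theorem 4.2(b) is at most $p'/2$. Define the *simulator* to be procedure (5) if $N\ge m^2$, and the network itself otherwise. It has polynomially many nodes, and it satisfies $Z\le Z_0-d^{-k}$ with probability at least $p'/2$.

*Converting LPN samples.* Given $(c,z)$, draw $x$ with signs $c$. Put $\alpha=\sqrt d\,x_d$ and $Y=|\alpha+\varsigma\xi|$. Set $y=zY$ with probability $\min\{1,\frac12+\tanh(\alpha Y/\varsigma^2)\}$, and $y=-zY$ otherwise. The cap at $1$ is active with probability $e^{-\Omega(\varsigma^2)}=d^{-\omega(1)}$.

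For an LPN sample, when the cap is inactive, the sign of $y$ has conditional mean $\tanh(\alpha Y/\varsigma^2)\prod_{i\in S}c_i$. This is exactly its conditional mean under $y=f_S(x)+\varsigma\xi$. So LPN samples become samples of our problem, up to negligible total variation. Uniformly random samples instead give $y=\pm\alpha+\varsigma\xi$ with an independent sign.

*Uniform samples fail the test.* In that case $y$ is centered and sub-Gaussian given $x$, with variance proxy $\varsigma^2+1$, and $\mathbb Ey^2=Z_0$. The test predictions $F_i$ do not depend on the test labels. Therefore
$$\mathbb E\exp\frac{\sum_i(2y_iF_i-F_i^2)}{2(\varsigma^2+1)}\le1 .$$
It follows that $\sum_ir_i^2\ge\sum_iy_i^2-2d(\varsigma^2+1)$ except with probability $e^{-d}$. For a large enough polynomial $n'$, concentration of $\sum_iy_i^2$ gives $Z\ge Z_0-d^{-k}/2$ except with probability $2e^{-d}$. Comparing $Z$ with $Z_0-\frac34d^{-k}$ thus distinguishes the two cases with inverse-polynomial advantage.

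*Finite precision.* It remains to implement the simulator by a circuit. In both cases, the following hold except with exponentially small probability.

- All quantities have magnitude at most $2^{\mathrm{poly}(d)}$.
- Every trained node has $\|v\|\ge2^{-\mathrm{poly}(d)}$. This holds initially. Each possible update, with or without its gradient term, either contains a fresh Gaussian term of at least that size or only multiplies $v$ by $1-\eta_t\lambda_t\ge2^{-\mathrm{poly}(d)}$.
- Every activation test has $|v\cdot x|\ge2^{-d}\|v\|$, by (1) and the freshness of $x$.
- Every budget test has margin $2^{-\mathrm{poly}(d)}$, because each nonzero increment contains fresh label noise.

While the outcomes of these tests agree, one step multiplies rounding errors by at most $2^{\mathrm{poly}(d)}$. Sampling and computing with polynomially many bits therefore reproduces every test, and gives $Z$ to within $d^{-k}/8$. We obtain a polynomial-size distinguisher, which contradicts LPN. ∎
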